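\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}

\begin{document}
\title{Quantum Algorithms for Deep Residual Networks with Noise:\\ A Three-Quarter Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum algorithm that evaluates a neural network one layer at a time gains nothing in the depth. We show that the depth of a residual network can be accelerated, and we determine by how much. Consider a network of width $N$ and depth $L$ whose $P=LN^2$ weights are stored in QRAM. Its branches are scaled by $1/\sqrt L$, its matrices have spectral norm at most one, its biases are bounded, its activation is bounded and $1$-Lipschitz, and each branch receives Gaussian noise of a fixed relative size. For all such weights we sample the output, to any fixed total variation distance, with $\tO(P^{3/4})$ queries. The same bound holds for the running time when $L\le N^2$ and the quantum memory has random access. Above polylogarithmic depth the exponent $3/4$ is optimal, classical algorithms need $\tOm(P)$ queries, and so do quantum algorithms if the noise is removed. For reversible networks whose Jacobians and inverse Jacobians have bounded fourth moments, the query complexity drops to $\tTh(\sqrt L\,N^{3/2})$. The algorithms extend to convolutional layers and to a noisy backward pass. They replace most of the tomography between layers by a weak measurement, which uses the network's own noise to keep the wavefunction of the activations smooth.
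\end{abstract}

\section{Introduction}

Kerenidis, Landman and Prakash \cite{KLP} gave a quantum algorithm for deep convolutional networks, following work of Allcock et al.\ on fully connected ones \cite{AHKZ}. For a layer of $N$ neurons with fan-in $m$ and activations of order one, quantum inner product estimation lowers the cost from $Nm$ to about $N\sqrt m$. The outcome is measured and written to memory before the next layer begins, a step that \cite{KLP} regards as forced by the non linearity. The total cost is therefore linear in the depth. The estimates are noisy, and the experiments of \cite{KLP} model this by adding Gaussian noise to every neuron.

This leaves two basic questions. Can a quantum computer accelerate the \emph{depth} of a network, although each layer is a non linear function of the previous one? And what is the largest possible speedup for a whole network? We answer both for residual networks \cite{He} with Gaussian noise. We focus on branches scaled by $1/\sqrt L$, the usual scaling for very deep networks \cite{Hayou,Yang}. In this scaling each layer moves the activations only slightly, yet a classical algorithm cannot skip most of the layers.

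Earlier coherent algorithms address other regimes. Rattew et al.\ \cite{Rattew} apply the non linearity to the amplitudes of a unit vector, at a cost polylogarithmic in the dimension and exponential in the depth. The approach of \cite{QDEL} passes to a neural ODE. Quantum summation speeds up initial value problems on a fixed time interval \cite{Kac}, whereas our networks run for $\sqrt L$ units of time and their weights may change arbitrarily between layers. Bravyi et al.\ \cite{Bravyi} use noise to estimate expectation values of sparse divergence-free dynamics with few qubits. We know of no earlier quantum speedup in the depth of such networks, or of a matching lower bound.

Several of our ingredients are known. Moving a wavefunction along a volume preserving map is Koopman's idea \cite{Koop}. Related quantum algorithms appear in \cite{Joseph,Layden}, and neurons are held in continuous registers in \cite{Verdon}. We translate a register by a phase in the Fourier basis, as in \cite{Jordan}. Updating two copies of a system from each other is a device from numerical integration \cite{Pih}, and repeated weak position measurements are standard in physics \cite{CM}. We also use fractional queries \cite{CGMSY,BCCKS} and the conversion of average cost into worst-case cost \cite{Jef,BY,BJY}. The new part is a way to represent an arbitrary noisy Lipschitz iteration \emph{exactly} by a wavefunction that stays much smoother than the noise of one layer.

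\section{Main results}

We study the network
\begin{equation}\label{eq:intro}
X^{\ell+1}=X^\ell+\frac1{\sqrt L}\Big(W_\ell f(X^\ell)+b_\ell+\epsilon G^\ell\Big),\qquad \ell=0,\dots,L-1 .
\end{equation}
Here $X^\ell\in\R^N$, $\norm{W_\ell}\le1$, $\norm{b_\ell}_\infty\le1$, $0<\epsilon\le1$, and the $G^\ell$ are independent standard Gaussian vectors. The activation $f:\R\to[-1,1]$ is $1$-Lipschitz and acts on each entry. The capped ReLU of \cite{KLP} is an example. The task is to sample $X^L$, given $X^0$. We write $P=LN^2$, and $\tO,\tOm,\tTh$ hide polylogarithmic factors. The formal version of the first result is Theorem~\ref{thm:forward}.

\begin{result}[Quantum forward pass]\label{r1}
If the weights of \eqref{eq:intro} are stored in QRAM, then $X^L$ can be sampled to any fixed total variation distance with
\[
\tO\big(L^{3/4}N^{3/2}/\epsilon\big)=\tO\big(P^{3/4}/\epsilon\big)
\]
queries. With random access to quantum memory, it can be sampled in time $\tO(LN+P^{3/4}/\epsilon)$. For convolutional layers of fan-in $m$, the term $P^{3/4}$ becomes $L^{3/4}N\sqrt m$.
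\end{result}

No stability is assumed. The network may amplify perturbations exponentially, and the guarantee still concerns its true output distribution. The term $LN$ is dominated when $L\le N^2$.

For reversible residual networks \cite{Gomez} whose gradients neither explode nor vanish, the query speedup in the depth is quadratic (Theorem~\ref{thm:stable}).

\begin{result}[Stable reversible networks]\label{r2}
Suppose in addition that no layer writes to a coordinate that it reads. Suppose also that the norms of the Jacobians between layers, and of their inverses, have bounded fourth moments over the noise. Then $\tO(\sqrt L\,N^{3/2}/\epsilon)$ queries suffice.
\end{result}

For dense layers both bounds are optimal in the width, the depth and the noise level, until they reach the cost $P$ of reading all the weights (Theorem~\ref{thm:lower}).

\begin{result}[Lower bounds]\label{r3}
Let $N\ge8$ and $L\ge C\log^6P$, and let $f$ clip its argument to $[-1,1]$. Sampling the sign of one output neuron of \eqref{eq:intro} takes $\tOm(\min\{P,P^{3/4}/\epsilon\})$ quantum queries. Sampling the whole output under the hypotheses of Result~\ref{r2} takes $\tOm(\min\{P,\sqrt LN^{3/2}/\epsilon\})$. Both tasks take $\tOm(P)$ classical queries.
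\end{result}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Network & Classical & Layer by layer \cite{KLP,AHKZ} & Quantum, this paper\\
\midrule
Without noise & $\tTh(LN^2)$ & & $\tTh(LN^2)$\\
With noise & $\tTh(LN^2)$ & $\tO(LN^{3/2})$ & $\tTh(L^{3/4}N^{3/2})$\\
With noise, stable and reversible & $\tTh(LN^2)$ & $\tO(LN^{3/2})$ & $\tTh(L^{1/2}N^{3/2})$\\
\bottomrule
\end{tabular}
\caption{Query complexity for dense layers and constant $\epsilon$, in the range of Result~\ref{r3}. The layer by layer cost is that of estimating every neuron to the precision of the noise.}
\end{table}

Section~\ref{sec:classical} describes the networks and Section~\ref{sec:prelim} the quantum tools. The forward pass is in Section~\ref{sec:forward}, backpropagation in Section~\ref{sec:back}, and the lower bounds in Section~\ref{sec:lower}. The Appendix turns our continuous description into a finite circuit.

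\section{Classical residual networks}\label{sec:classical}

\subsection{Architecture}

Norms are Euclidean for vectors and spectral for matrices. It is convenient to allow any scaling $h\in[1/L,1]$ and any \emph{branches} $F_\ell:\R^N\to\R^N$:
\begin{equation}\label{eq:net}
X^{\ell+1}=X^\ell+hF_\ell(X^\ell)+\tau G^\ell,\qquad \tau=\epsilon h .
\end{equation}
We always assume
\begin{equation}\label{eq:cond}
\norm{F_\ell(x)-F_\ell(y)}\le\norm{x-y},\qquad\norm{F_\ell(x)}\le2\sqrt N .
\end{equation}
The \emph{standard branch} $F_\ell(x)=W_\ell f(x)+b_\ell$ of \eqref{eq:intro} satisfies \eqref{eq:cond}. A convolution on $D$ channels with cyclic padding is the case $W_\ell=\sum_sT_s\otimes K_s$. Here $s$ runs over the positions in the kernel, $T_s$ translates the image, and $K_s$ is a $D\times D$ matrix. The fan-in $m$ is $D$ times the number of positions.

Inputs and weights have polylogarithmically many bits, and $f$ can be evaluated in time polynomial in the number of bits. To \emph{sample $X^L$ with error $\delta$} means to output a vector whose law is within total variation distance $\delta$ of the law of $X^L$ rounded to a grid $\rho\Z^N$. Our algorithms allow an arbitrarily small inverse polynomial mesh $\rho$.

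\subsection{Reversible and stable networks}

A network is \emph{reversible} if for each $\ell$ there is a known set of coordinates such that $F_\ell(x)$ depends only on those coordinates of $x$ and is zero in those coordinates. The usual example alternates between two halves of the channels \cite{Gomez}.

A \emph{stretch} is an interval of consecutive layers. Let $J_{k,\ell}=\partial X^\ell/\partial X^k$, with the noise held fixed. For $1\le k\le\ell$ this derivative exists almost surely. The network is \emph{$(K,\Lambda)$-stable} on its input if the layers can be cut into $K$ stretches so that, inside each stretch,
\[
\E\norm{J_{k,\ell}}^4\le\Lambda^4,\qquad \E\norm{J_{k,\ell}^{-1}}^4\le\Lambda^4 .
\]
The expectation is over the noise only.

\section{Quantum Preliminaries}\label{sec:prelim}

A \emph{query} reads one word of the QRAM that holds the weights, in superposition. As in \cite{KLP}, we do not count the initial loading of this memory. \emph{Time} counts queries, one- and two-qubit gates, and indexed swap gates, which exchange two qubits whose addresses are held in a register \cite{ACGN}. A unitary \emph{block-encodes} a matrix, or a number, if that is its top left block.

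\begin{theorem}[QRAM data structure \cite{KP,GSLW}]\label{thm:qram}
Store a vector together with the binary tree of partial sums of its squared entries. Then the corresponding normalized state can be prepared in time $\tO(1)$. If the rows of a matrix $W$ and the vector of their norms are stored in this way, then $W/\norm W_F$ can be block-encoded in time $\tO(1)$. Both statements hold to any inverse polynomial precision.
\end{theorem}

\begin{theorem}[Quantum linear algebra \cite{GSLW}]\label{thm:qsvt}
Products of block-encoded matrices, and linear combinations with coefficients of total modulus at most one, can be block-encoded with one use of each encoding. Given a block-encoding of $A$:
\begin{enumerate}
\item If $A$ is Hermitian and $q$ is an even or odd real polynomial of degree $d$ with $|q|\le1$ on $[-1,1]$, then $O(d)$ uses block-encode $q(A)$.
\item If $\norm A\le1/\alpha\le1$, then $O(\alpha\log(\alpha/\eta))$ uses block-encode $\alpha A/2$ with error $\eta$.
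\end{enumerate}
\end{theorem}

\begin{theorem}[Transduction \cite{BY,BJY}]\label{thm:trans}
Let $\mathcal S$ be a unitary on $\mathcal H\oplus\mathcal L$ with $\mathcal S(\xi\oplus\omega)=\xi'\oplus\omega$, where $\xi,\xi'$ are unit vectors. For each power of two $k$, a circuit with $k$ controlled uses of $\mathcal S$ and $\tO(k)$ other gates maps $\xi$ to within $2\norm\omega/\sqrt k$ of $\xi'$. The circuit does not depend on $\xi$ or $\omega$.
\end{theorem}

We use the branches only through the following interface.

\begin{definition}\label{def:access}
We have \emph{$\mu$-access} to the branches if the following holds. Let $\ell$ and $p,x,y\in\R^N$ be written in binary in quantum registers. After $\tO(N)$ gates of reversible preprocessing without queries, a circuit block-encodes either of the numbers
\[
\frac{\ip p{F_\ell(x)}}{\mu\norm p\sqrt N},\qquad\frac{\ip p{F_\ell(x)-F_\ell(y)}}{\mu\norm p\,\norm{x-y}}
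\]
to any inverse polynomial precision, where $0/0=0$. One controlled use of this circuit or its inverse is a \emph{call}, and $T$ denotes its time. Time bounds below assume $T=\tO(N)$.
\end{definition}

\begin{lemma}\label{lem:access}
With the weights in QRAM, one can take:
\begin{enumerate}
\item $\mu=O(\sqrt N)$ and $T=\tO(1)$ for dense standard branches;
\item $\mu=O(\sqrt m)$ and $T=\tO(1)$ for convolutional standard branches of fan-in $m$;
\item $\mu=O(1)$ and $T=\tO(\sqrt N)$ for two-layer branches $V\tanh(W\tanh x)$ with $N\times N$ matrices of norm at most one.
\end{enumerate}
\end{lemma}
\begin{proof}
The preprocessing builds the trees of $p$, $f(x)$, $f(y)$ and $f(x)-f(y)$. If $W/\alpha$ is block-encoded, placing it between two state preparations encodes $\ip p{Wa}/(\alpha\norm p\norm a)$. We use $\norm{f(x)}\le\sqrt N$ and $\norm{f(x)-f(y)}\le\norm{x-y}$, and adjust the normalization by a rotation. The vector $b/\sqrt N$ is encoded by a uniform superposition and a controlled rotation. In the first case $\alpha=\norm W_F\le\sqrt N$. In the second, $\sum_s\norm{K_s}_F^2\le D$ because the rows of $W$ have norm at most one. Hence $\alpha=\sum_s\norm{K_s}_F\le\sqrt m$.

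In the third case, Theorem~\ref{thm:qsvt} encodes $V/2$ and $W/2$ in time $\tO(\sqrt N)$. Put $a_s=s\tanh x+(1-s)\tanh y$. Preparing rows of $W$ encodes $\mathrm{diag}(Wa_s)/\sqrt N$. The functions $\tanh(\sqrt Nt)$ and $\tanh'(\sqrt Nt)$ are analytic and bounded for $|\mathrm{Im}\,t|\le1/\sqrt N$, so polynomials of degree $\tO(\sqrt N)$ approximate them on $[-1,1]$. This gives the first number. For the second, use
\[
F(x)-F(y)=V\,\mathrm{diag}\Big(\int_0^1\tanh'(Wa_s)\,ds\Big)\,W(\tanh x-\tanh y)
\]
and take a fine Riemann sum in superposition.
\end{proof}

Finally we introduce the language in which our algorithms are written. A \emph{register} holds a point of $\R^N$ and starts in the wavefunction $\gamma(x)\propto e^{-\norm x^2/4\tau^2}$. Its content then has law $\mathcal N(0,\tau^2I)$, and $\norm{\nabla\gamma}=\sqrt N/(2\tau)$. Norms of wavefunctions and of their gradients are $L^2$ norms.

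A \emph{shear} adds to some target coordinates $r$ a displacement $d(s)$ that depends only on the remaining coordinates $s$. It acts unitarily, by $\psi(r,s)\mapsto\psi(r-d(s),s)$. Thus $|\psi|^2$ is always the law obtained by running the same shears classically on Gaussian samples. The chain rule gives, for any group $s'$ of non-target coordinates,
\begin{equation}\label{eq:rule}
\norm{\nabla_r\psi_{\rm new}}=\norm{\nabla_r\psi},\qquad
\norm{\nabla_{s'}\psi_{\rm new}}\le\norm{\nabla_{s'}\psi}+\mathrm{Lip}_{s'}(d)\,\norm{\nabla_r\psi}.
\end{equation}

\begin{definition}
A \emph{shear program} is an explicit list of $O(L)$ shears on $O(L)$ registers, each with its target inside one register. A \emph{free} shear adds $X^0$, or another register times a known number in $[-1,1]$. A \emph{weighted} shear adds $hF_\ell(x)$ or $h(F_\ell(x)-F_\ell(y))$, where $x,y$ are registers or $X^0$. Its \emph{size} is $B=\sqrt N$ or $B=\norm{x-y}$ respectively. If it is applied to the state $\psi$ with target $r$, its \emph{cost} is
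\[
h\mu\,\sqrt{\E B^2}\;\norm{\nabla_r\psi}.
\]
\end{definition}

\begin{theorem}[Running a shear program]\label{thm:shear}
Assume $\mu$-access. Suppose the costs of a shear program sum to at most a known $\mathcal C\ge1$, and $\norm{\nabla_r\psi}\le\mathcal V$ at every shear. Then the final contents of all registers can be sampled with error $\delta$ using $\tO(\mathcal C/\delta^2)$ calls. They can also be sampled in time $\tO((LN+T\mathcal C)/\delta^2)$. The hidden factors are polylogarithmic in $L,N,\mu,\mathcal V,\norm{X^0},1/\tau$ and $1/\delta$.
\end{theorem}

The proof is in the Appendix. In the Fourier basis a shear is a phase proportional to the momentum of its target, and a smooth wavefunction has small momentum. Only a first derivative is needed, so activations with corners cause no difficulty.

\section{Forward pass for the quantum residual network}\label{sec:forward}

\begin{theorem}[Quantum forward pass]\label{thm:forward}
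Given $\mu$-access to a network \eqref{eq:net} satisfying \eqref{eq:cond}, put $\mathcal C=\mu NL\sqrt h/\epsilon$. Then $X^L$ can be sampled with error $\delta$ using $\tO(\mathcal C/\delta^2)$ calls. It can also be sampled in time $\tO((LN+T\mathcal C)/\delta^2)$.
\end{theorem}

\begin{theorem}[Stable reversible networks]\label{thm:stable}
If the network is also reversible and $(K,\Lambda)$-stable, with the stretches and $\Lambda$ known, then the same holds with $\mathcal C=\Lambda^2\mu N\sqrt{KL}/\epsilon$.
\end{theorem}

With $h=L^{-1/2}$ and Lemma~\ref{lem:access}, these theorems give Results~\ref{r1} and~\ref{r2}.

One layer can be sampled by translating a fresh Gaussian of width $\tau$, at cost about $\mu N/\epsilon$. After $t$ layers the accumulated noise has width $\tau\sqrt t$, and a Gaussian of that width would be $\sqrt t$ times cheaper to translate. There are two obstacles to using this. First, $x\mapsto x+hF(x)$ is not a shear. We therefore keep a second copy $y$ of the activations, update the copies from each other, and place the small discrepancy in the noise register. Second, adding a noise register to $x$ does not make the joint wavefunction any smoother in $x$, because that register remembers what was added. We therefore subtract $x/t$ from it afterwards. This turns it into a weak measurement of $x$ and gives the smoothness we need.

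\begin{algorithm}[h]
\caption{A stretch of $w\le1/h$ layers}\label{alg:forward}
\textbf{Require:} $X^k$, held in a register or equal to the input.\\
\textbf{Ensure:} A register $x$ holding $X^{k+w}$.

\smallskip
\textbf{Step 1: First layer.} Take fresh registers $x,y$. Add $X^k$ and $hF_k(X^k)$ to each.

\smallskip
For $t=2,\dots,w$, put $F=F_{k+t-1}$, take fresh registers $u,v$, and perform Steps 2 and 3.

\smallskip
\textbf{Step 2: Residual branch.}\\
\hspace*{2em}\textbf{2.1:} $y\leftarrow y+hF(x)$\\
\hspace*{2em}\textbf{2.2:} $u\leftarrow u+h\,(F(x)-F(y))$\\
\hspace*{2em}\textbf{2.3:} $x\leftarrow x+hF(y)$

\smallskip
\textbf{Step 3: Noise and weak measurement.}\\
\hspace*{2em}\textbf{3.1:} $(x,y)\leftarrow(x,y)+(u,v)$\\
\hspace*{2em}\textbf{3.2:} $(u,v)\leftarrow(u,v)-(x,y)/t$, after which $u,v$ are left untouched.
\end{algorithm}

\subsection{A single stretch}

\subsubsection{Exactness}

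Let $\tau G,\tau G'$ be the initial contents of $u,v$. The terms in $F(y)$ from Steps 2.2 and 2.3 cancel in Step 3.1. One iteration therefore maps
\[
x\mapsto x+hF(x)+\tau G,\qquad y\mapsto y+hF(x)+\tau G' .
\]
So $x$ follows \eqref{eq:net} exactly, and $x-y$ is a sum of independent noises. At Step 2.2 of iteration $t$, the register $y$ has received one more term $hF(x)$. The size of that shear thus satisfies
\begin{equation}\label{eq:size}
\sqrt{\E B^2}\le(\tau\sqrt{2t}+2h)\sqrt N=O(h\sqrt{tN}).
\end{equation}

\subsubsection{Smoothness}

Write $z=(x,y)$. Let $\psi_t$ be the wavefunction of all registers used so far after iteration $t$, with $\psi_1$ the state after Step 1.

\begin{lemma}\label{lem:smooth}
For $1\le t\le w$ we have $\norm{\nabla_z\psi_t}=O\big(\tau^{-1}\sqrt{N/t}\big)$.
\end{lemma}
\begin{proof}
The function $\psi_t$ is a Gaussian composed with a bi-Lipschitz, volume preserving map. It is positive and locally Lipschitz, and the chain rule holds almost everywhere. Define
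\[
M_t=-2\tau t\,\nabla_z\ln\psi_t,
\]
evaluated at the random contents of the registers. Then $\norm{\nabla_z\psi_t}^2=\E\norm{M_t}^2/(2\tau t)^2$. Let $\tau G_t\in\R^{2N}$ be the initial content of the registers introduced at iteration $t$. We have $M_1=G_1$.

For $t\ge2$, let $S(z)$ be the result of Steps 2.1 and 2.3, and let $c(z)$ be the vector added to $(u,v)$ in Step 2.2. By \eqref{eq:cond}, $S^{-1}$ is $(1+h)^2$-Lipschitz and $c$ is $3h$-Lipschitz. Let $z'$ and $r$ be the contents of $(x,y)$ and $(u,v)$ after Step 3. Undoing the shears, and omitting the older registers from the notation, we obtain
\[
\psi_t(z',r)=\psi_{t-1}(z)\;\gamma^{\otimes2}\Big(r+\frac{z'}t-c(z)\Big),\qquad z=S^{-1}\Big(\frac{t-1}t\,z'-r\Big).
\]
Let $A_t$ and $C_t$ be the Jacobians of $S$ and $c$ at $z$. Differentiating the logarithm in $z'$ gives
\begin{equation}\label{eq:rec}
M_t=A_t^{-\top}M_{t-1}+\big(I-(t-1)A_t^{-\top}C_t^{\top}\big)G_t .
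\end{equation}
The vector $G_t$ is centered and independent of $(A_t,C_t,M_{t-1})$, so the two terms are orthogonal in $L^2$. Since $th\le1$, the matrix in front of $G_t$ has norm at most $13$. Hence
\[
\E\norm{M_t}^2\le(1+h)^4\,\E\norm{M_{t-1}}^2+338N .
\]
As $(1+h)^{4t}\le e^4$, this gives $\E\norm{M_t}^2=O(tN)$.
\end{proof}

\subsection{Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Step 1 costs $O(\mu N/\epsilon)$. For $t\ge2$, Lemma~\ref{lem:smooth} with \eqref{eq:rule} and \eqref{eq:size} gives the following bounds.
\begin{center}
\begin{tabular}{cccc}
\toprule
Step & Size & Gradient in the target & Cost\\
\midrule
2.1 & $\sqrt N$ & $\norm{\nabla_z\psi_{t-1}}$ & $O\big(\mu N/(\epsilon\sqrt t)\big)$\\[2pt]
2.2 & $O(h\sqrt{tN})$ & $\sqrt N/(2\tau)$ & $O\big(\mu Nh\sqrt t/\epsilon\big)$\\[2pt]
2.3 & $\sqrt N$ & $(1+h)\norm{\nabla_z\psi_{t-1}}+h\sqrt N/(2\tau)$ & $O\big(\mu N(t^{-1/2}+h)/\epsilon\big)$\\
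\bottomrule
\end{tabular}
\end{center}
Since $th\le1$, each cost is $O(\mu N/(\epsilon\sqrt t))$. A stretch therefore costs $O(\mu N\sqrt w/\epsilon)$. By \eqref{eq:rule}, the gradient in the target is $O(\sqrt N/\tau)$ at every shear, including the free ones.

Cut the network into $O(hL)$ stretches of at most $\lfloor1/h\rfloor$ layers. The output register of each stretch is the input of the next. The total cost is $O(\mu NL\sqrt h/\epsilon)$, and Theorem~\ref{thm:shear} applies.
\end{proof}

\subsection{Stable reversible networks}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
In a reversible network $x\leftarrow x+hF(x)$ is itself a shear. We use it in place of Step 2, drop the registers $y,v$, and run the algorithm on the $K$ given stretches, whatever their lengths. The register $x$ again follows \eqref{eq:net}.

Equation~\eqref{eq:rec} now holds with $C_t=0$. Put $J_t=A_t\cdots A_2=J_{k+1,k+t}$, with $J_1=I$. Then
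\[
M_t=J_t^{-\top}\sum_{s=1}^tJ_s^\top G_s .
\]
The sum is a martingale, because $J_s$ depends only on the noise before $G_s$. Each term has $L^4$ norm $O(\Lambda\sqrt N)$. By Burkholder's inequality in Euclidean space \cite{Pin}, the sum has $L^4$ norm $O(\Lambda\sqrt{tN})$. H\"older's inequality then gives $(\E\norm{M_t}^2)^{1/2}=O(\Lambda^2\sqrt{tN})$.

So a stretch of length $w$ costs $O(\Lambda^2\mu N\sqrt w/\epsilon)$, and all gradients are $O(\Lambda^2\sqrt N/\tau)$. The square roots of the lengths sum to at most $\sqrt{KL}$. Apply Theorem~\ref{thm:shear}.
\end{proof}

The stability hypothesis is met at random initialization. Take reversible standard branches with $h=L^{-1/2}$ and independent matrices $W_\ell$, each distributed like $-W_\ell$. A layer multiplies $J_{1,\ell}$ by $I+hE$ and its inverse by $I-hE$, where $\norm E\le1$ and the law of $E$ given the past is invariant under a change of sign. For Schatten norms with $q\ge2$, the inequality of \cite{BCL} reads
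\[
\tfrac12\big(\norm{U+V}_q^q+\norm{U-V}_q^q\big)\le\big(\norm U_q^2+(q-1)\norm V_q^2\big)^{q/2}.
\]
It gives $\E\norm{J_{1,\ell}^{\pm1}}_q^q\le Ne^{q^2/2}$. Take $q=8+\sqrt{\ln N}$, and use Doob's inequality, Markov's inequality and $J_{k,\ell}=J_{1,\ell}J_{1,k}^{-1}$. With probability $0.99$ over the weights, the network is $(1,e^{O(\sqrt{\log N})})$-stable.

\section{Quantum Backpropagation}\label{sec:back}

As in \cite{KLP}, the backward pass uses stored approximations of the activations. Our weak measurements provide these at no extra cost. Consider standard branches, and fix an efficiently computable version $f'$ of the derivative with $|f'|\le1$. Given stored vectors $\widehat X^\ell$, the noisy backward pass is
\begin{equation}\label{eq:back}
Y^\ell=Y^{\ell+1}+h\,\mathrm{diag}\big(f'(\widehat X^\ell)\big)W_\ell^\top\pi(Y^{\ell+1})+\tau\widetilde G^\ell .
\end{equation}
Here $\widetilde G^\ell$ is fresh Gaussian noise, and the gradient clipping $\pi$ is the projection on the ball of radius $\sqrt N$. The vector $Y^L$ is the gradient of the loss at the sampled output. We assume that it is polynomially bounded and computable in time $\tO(N)$.

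\begin{theorem}[Noisy backpropagation]\label{thm:back}
For dense or convolutional standard branches, within either bound of Theorem~\ref{thm:forward}, one can sample with error $\delta$ random vectors $(\widehat X^\ell,\widehat Y^\ell)_{\ell\le L}$ with the following property. They are coupled to exact runs of \eqref{eq:net} and \eqref{eq:back} so that, for every $\ell$,
\[
\E\norm{\widehat X^\ell-X^\ell}^2+\E\norm{\widehat Y^\ell-Y^\ell}^2=O\big((\epsilon+h)^2N\big).
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:shear} returns every register. For $t\ge2$, let $u$ be the register left by iteration $t$ and put $\widehat X^{k+t}=-tu$. By Steps 2.2 and 3.2,
\[
\widehat X^{k+t}-X^{k+t}=-t\tau G-th\,(F(x)-F(y)),
\]
with $x,y$ as in Step 2.2. Since $th\le1$, \eqref{eq:size} bounds its $L^2$ norm by $O((\epsilon+h)\sqrt N)$. For $t=1$ take $\widehat X^{k+1}=X^k$, which has error $O(h\sqrt N)$.

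Once the $\widehat X^\ell$ are stored, \eqref{eq:back} is a network of the form \eqref{eq:net} that satisfies \eqref{eq:cond}. The proof of Lemma~\ref{lem:access} gives access to it with the same order of $\mu$. Run the algorithm a second time, using error $\delta/2$ in each run.
\end{proof}

For dense layers, the resulting estimate of the gradient in $W_\ell$ is $h\,\widehat Y^{\ell+1}f(\widehat X^\ell)^\top$, returned in factored form. Its distance from the noiseless gradient depends on the stability of the network, and we make no claim about it.

A whole training run also has the form \eqref{eq:net}. Two evaluations of a branch give $2$-access to it, so Theorem~\ref{thm:forward} has the following consequence.

\begin{corollary}
Let $\mathcal L_0,\dots,\mathcal L_{n-1}$ be losses on $\R^d$, not necessarily convex, whose gradients are $1$-Lipschitz and have norm at most $2\sqrt d$. The last iterate of
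\[
\theta_{j+1}=\theta_j-n^{-1/2}\big(\nabla\mathcal L_j(\theta_j)+\epsilon G_j\big)
\]
can be sampled with any fixed error using $\tO(d\,n^{3/4}/\epsilon)$ gradient evaluations in superposition.
\end{corollary}

This improves on $n$ evaluations only for long runs, with $n\gg(d/\epsilon)^4$.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds. Let $N\ge8$, $L\ge C\ln^6P$ and $0\le\epsilon\le1$. Consider the networks \eqref{eq:intro} with $f(t)=\max(-1,\min(1,t))$ and with dense weights stored as in Theorem~\ref{thm:qram}.
\begin{enumerate}
\item Sampling the sign of one prescribed coordinate of $X^L$ with error $1/10$ requires $\tOm(\min\{P,P^{3/4}/\epsilon\})$ quantum queries.
\item For reversible $(1,2)$-stable networks, sampling the signs of all coordinates of $X^L$ with error $1/10$ requires $\tOm(\min\{P,\sqrt LN^{3/2}/\epsilon\})$ quantum queries.
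\end{enumerate}
Both tasks require $\tOm(P)$ randomized classical queries.
\end{theorem}

In $\sqrt L$ layers, a neuron can collect a faint majority from $N\sqrt L$ weights. The network can then amplify this majority to a full bit and multiply it into a running product. We show that this can be repeated throughout the depth despite the noise.

\subsection{Products of majorities}

\begin{lemma}\label{lem:maj}
Let $1\le\Gamma\le n/2$ have the parity of $n$. We are given $R$ strings in $\{\pm1\}^n$, each with sum $\pm\Gamma$. Computing the product of the signs of the sums with probability $0.8$ takes $\Omega(Rn/\Gamma)$ quantum queries and $\Omega(R\min\{n,n^2/\Gamma^2\})$ classical queries.
\end{lemma}
\begin{proof}
This is standard; the quantum bound for $R=1$ is due to \cite{NW}. Relate two inputs if one arises from the other by flipping $\Gamma$ majority entries of one string. Related inputs have opposite answers, and all inputs have the same number of neighbors. At most a fraction $2\Gamma/(Rn)$ of the neighbors of an input differ from it at a given position. The adversary theorem \cite{Amb} gives the reciprocal of this fraction as a lower bound, up to a constant.

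For a classical algorithm with $q$ queries, draw the strings independently and uniformly subject to the promise. Some string receives at most $q/R$ queries on average. Simulating the others and truncating, we find the sign of that string with $20q/R$ queries and probability $0.75$. During the first $n/8$ distinct queries, the conditional probability of reading $+1$ lies in $[1/8,7/8]$ and differs by $O(\Gamma/n)$ between the two signs. Each query thus adds $O(\Gamma^2/n^2)$ to the relative entropy of the transcripts. Pinsker's inequality gives the claim.
\end{proof}

Put $\lambda=\lceil\ln P\rceil$ and $\kappa=1/(C_1\sqrt\lambda)$, with $C_1$ a large constant. We reserve $\lfloor N/2\rfloor$ \emph{source} neurons, whose activations will equal $1$. To \emph{load} a string of length $n=w\lfloor N/2\rfloor$ into a neuron, we permute it uniformly at random and multiply it by $\kappa/\sqrt N$. We use the entries as the weights from the sources to that neuron in $w$ consecutive layers. The neuron moves by $\pm h\kappa\Gamma/\sqrt N$, plus noise. The squares of these weights are known, so a QRAM query is simulated by $O(1)$ queries to the strings.

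\begin{lemma}\label{lem:norm}
Suppose $\kappa\sqrt N\,\Gamma/n\le1/2$, and different neurons load independently permuted strings. With probability $0.99$, all the loading matrices have norm at most one.
\end{lemma}
\begin{proof}
Let $\Xi$ be the matrix of signs in one layer. Then $\norm{\E\Xi}\le N\Gamma/n$. Its rows are independent, and the entries of each row are negatively associated \cite{JP}. Fix unit vectors $a,b$, and split $\ip a{(\Xi-\E\Xi)b}$ according to the signs of its coefficients. Hoeffding's bound applies to both parts, so this variable is subgaussian with constant parameter. A union bound over two $1/4$-nets and all layers gives $\norm{\Xi-\E\Xi}=O(\sqrt{N+\lambda})$ with probability $0.99$. Multiply both bounds by $\kappa/\sqrt N$.
\end{proof}

\subsection{Writing a bit in the presence of noise}

Let $h=L^{-1/2}$ and $w=\lceil1/h\rceil$, and put
\[
\bar\epsilon=\max\{\epsilon,P^{-1/4}\},\qquad\zeta=C_2\,\bar\epsilon\,\lambda\sqrt h .
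\]
Take $C_2$ large and then $C$ larger, so that $P^{-1/2}\le\zeta\le1/200$. By a Gaussian tail bound, with probability $0.99$ every neuron receives total noise at most $\zeta$ in absolute value over every interval of at most $15\lambda w$ layers. We work on this event.

A \emph{write} to a neuron has three phases, of total length $15\lambda w$:
\begin{enumerate}
\item \emph{Reset.} For $11\lambda w$ layers its branch is $-f(x)$, where $x$ is its own value.
\item \emph{Input.} For $w$ layers it receives a total drift $\Delta$ from other neurons and its bias.
\item \emph{Amplify.} For $3\lambda w$ layers its branch is $f(x)$. Any remaining layers are idle.
\end{enumerate}

\begin{lemma}\label{lem:write}
Suppose initially $|x|\le10\lambda$, and $6\zeta\le|\Delta|\le2$. After the write, $x$ has the sign of $\Delta$ and $2\le|x|\le9\lambda$.
\end{lemma}
\begin{proof}
Within a phase, let $s$ be $x$ minus the noise received since the phase began. If $|s|\ge2\zeta$, then $f(x)$ has the sign of $s$ and
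\[
\min\{1,|s|/2\}\le|f(x)|\le\min\{1,3|s|/2\}.
\]
During the reset, $|s|$ therefore falls to $2$ within $10\lambda w$ layers, and then to $2\zeta$ within $\lambda w$ more. It stays at most $2\zeta$, because $f$ is linear there. The reset ends with $|x|\le3\zeta$.

After the input, $x$ has the sign of $\Delta$ and $2\zeta\le|x|\le3$. During amplification, $|s|$ grows by a factor of at least $1+h/2$ per layer until it reaches $2$, and then by $h$ per layer. It ends in $[3,3+6\lambda]$. Adding the noise proves the claim.
\end{proof}

A neuron that is then left idle for up to $100$ writes keeps $1\le|x|\le10\lambda$. Its activation is exactly the written bit, and it can be written again.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part 1.}
Start all neurons at $3$. The sources have bias $1$ and no incoming weights, so they stay above $1$. Among the other neurons form $\lfloor N/8\rfloor$ groups $(a,d,u,v)$. We use these letters also for their activations. A \emph{round} consists of four writes, performed by all groups in parallel. The first loads a new string into $d$. The other three are
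\[
u\leftarrow\mathrm{sign}(a+d-1),\qquad v\leftarrow\mathrm{sign}(2u-a-d+1),\qquad a\leftarrow\mathrm{sign}(v).
\]
Since $2u-a-d+1=ad$, a round multiplies $a$ by $d$. In the input phase of these three writes, the branch is one quarter of the displayed linear expression. Thus $1/4\le|\Delta|\le2$. The rows of these matrices have disjoint supports and norm at most one. The reset and amplification matrices are diagonal with norm one.

For the strings take $n=w\lfloor N/2\rfloor$. Let $\Gamma$ be the least integer of the parity of $n$ with $h\kappa\Gamma/\sqrt N\ge6\zeta$. Then
\[
n=\Theta(P^{1/2}),\qquad\Gamma=\Theta(\bar\epsilon\,\lambda^{3/2}P^{1/4}),\qquad6\zeta\le|\Delta|\le18\zeta .
\]
For large $C$ we have $\Gamma\le n/2$. Also $\kappa\sqrt N\,\Gamma/n\le54\zeta\le1/2$, so Lemmas~\ref{lem:norm} and~\ref{lem:write} apply.

There is room for $\Theta(\sqrt L/\lambda)$ rounds. We use the last $\lceil\log_2N\rceil$ of them to multiply the accumulators along a binary tree. In such a round, each surviving group copies into $d$ the accumulator of its partner, or a source if it has none. The remaining layers, fewer than one round, are idle.

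The sign of the last accumulator is now the product of $R=\Omega(N\sqrt L/\lambda)$ majorities. A sampler with error $1/10$ computes it with probability at least $0.88$. By Lemma~\ref{lem:maj} it makes
\[
\Omega\big(P^{3/4}/(\bar\epsilon\,\lambda^{5/2})\big)\ \text{quantum queries,}\qquad\text{or}\qquad\Omega\big(P/\lambda^4\big)\ \text{classical queries.}
\]

\paragraph{Part 2.}
Use zero biases. Start the sources at $P$ and the other neurons at $0$. Each of the other neurons loads a single string over all $L$ layers. This network is reversible. Its Jacobians and their inverses have norm at most $1+\sqrt L$. They equal $I$ unless a source drops to $1$, which has probability at most $Pe^{-(P-1)^2/2}$. The network is therefore $(1,2)$-stable.

Now put $\bar\epsilon=\max\{\epsilon,(LN)^{-1/2}\}$ and take $\Gamma=\Theta(\bar\epsilon\lambda\sqrt{LN})$ with a large constant. The total noise on a neuron has variance $\epsilon^2$, and its drift is a large multiple of $\bar\epsilon\sqrt\lambda$. With probability $0.99$, all the loaded neurons end with the signs of their strings. Lemma~\ref{lem:norm} applies because $\kappa\sqrt N\,\Gamma/n=O(\sqrt{\lambda/L})$. Lemma~\ref{lem:maj} with $R=\Theta(N)$ and $n=\Theta(LN)$ gives $\Omega(\sqrt LN^{3/2}/(\bar\epsilon\lambda))$ quantum queries and $\Omega(P/\lambda^2)$ classical queries. \qed

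\section{Conclusions}

For dense networks of the form \eqref{eq:intro} above polylogarithmic depth, the worst-case quantum query complexity is $\tTh(\min\{P,P^{3/4}/\epsilon\})$, however the $P$ weights are divided between width and depth. The noise that \cite{KLP} treats as a tolerable side effect is what makes a worst-case speedup possible. It accounts for the known saving of $\sqrt N$ in the width and for a further saving of $L^{1/4}$ in the depth. For stable reversible networks the saving in the depth is $\sqrt L$.

These are asymptotic statements in a strong memory model. The time-efficient algorithm uses $\tO(LN)$ qubits with random access, and its running time contains an additive term $LN$. The lower bounds concern dense layers in the data structure of Theorem~\ref{thm:qram}, and do not cover arbitrary preprocessing of the weights. We leave open whether the term $LN$ can be removed, and whether stability without reversibility is enough for a $\sqrt L$ dependence on the depth.

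\begin{thebibliography}{99}\small
\bibitem{KLP} I.~Kerenidis, J.~Landman, and A.~Prakash, ``Quantum algorithms for deep convolutional neural networks,'' \emph{ICLR}, 2020. arXiv:1911.01117.
\bibitem{AHKZ} J.~Allcock, C.-Y. Hsieh, I.~Kerenidis, and S.~Zhang, ``Quantum algorithms for feedforward neural networks,'' arXiv:1812.03089, 2018.
\bibitem{He} K.~He, X.~Zhang, S.~Ren, and J.~Sun, ``Deep residual learning for image recognition,'' \emph{CVPR}, 2016.
\bibitem{Hayou} S.~Hayou \emph{et al.}, ``Stable ResNet,'' \emph{AISTATS}, 2021.
\bibitem{Yang} G.~Yang, D.~Yu, C.~Zhu, and S.~Hayou, ``Tensor programs VI: Feature learning in infinite-depth neural networks,'' \emph{ICLR}, 2024.
\bibitem{Rattew} A.~G. Rattew, P.-W. Huang, N.~Guo, L.~Pira, and P.~Rebentrost, ``Accelerating inference for multilayer neural networks with quantum computers,'' arXiv:2510.07195, 2025.
\bibitem{QDEL} ``Quantum differential equation learning with applications to neural ODEs,'' arXiv:2612.17573, 2026.
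\bibitem{Kac} B.~Kacewicz, ``Almost optimal solution of initial-value problems by randomized and quantum algorithms,'' \emph{Journal of Complexity}, vol.~22, 2006.
\bibitem{Bravyi} S.~Bravyi, R.~Manson-Sawko, M.~Zayats, and S.~Zhuk, ``Quantum simulation of a noisy classical nonlinear dynamics,'' arXiv preprint, 2025.
\bibitem{Koop} B.~O. Koopman, ``Hamiltonian systems and transformation in Hilbert space,'' \emph{PNAS}, vol.~17, 1931.
\bibitem{Joseph} I.~Joseph, ``Koopman--von Neumann approach to quantum simulation of nonlinear classical dynamics,'' \emph{Physical Review Research}, vol.~2, 043102, 2020.
\bibitem{Layden} D.~Layden \emph{et al.}, ``Wavefunction flows: Efficient quantum simulation of continuous flow models,'' arXiv preprint, 2025.
\bibitem{Verdon} G.~Verdon, J.~Pye, and M.~Broughton, ``A universal training algorithm for quantum deep learning,'' arXiv:1806.09729, 2018.
\bibitem{Jordan} S.~P. Jordan, ``Fast quantum algorithm for numerical gradient estimation,'' \emph{Physical Review Letters}, vol.~95, 050501, 2005.
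\bibitem{Pih} P.~Pihajoki, ``Explicit methods in extended phase space for inseparable Hamiltonian problems,'' \emph{Celestial Mechanics and Dynamical Astronomy}, vol.~121, 2015.
\bibitem{CM} C.~M. Caves and G.~J. Milburn, ``Quantum-mechanical model for continuous position measurements,'' \emph{Physical Review A}, vol.~36, 1987.
\bibitem{CGMSY} R.~Cleve, D.~Gottesman, M.~Mosca, R.~D. Somma, and D.~Yonge-Mallo, ``Efficient discrete-time simulations of continuous-time quantum query algorithms,'' \emph{STOC}, 2009.
\bibitem{BCCKS} D.~W. Berry, A.~M. Childs, R.~Cleve, R.~Kothari, and R.~D. Somma, ``Exponential improvement in precision for simulating sparse Hamiltonians,'' \emph{STOC}, 2014.
\bibitem{Jef} S.~Jeffery, ``Quantum subroutine composition,'' arXiv:2209.14146, 2022.
\bibitem{BY} A.~Belovs and D.~Yolcu, ``One-way ticket to Las Vegas and the quantum adversary,'' arXiv:2301.02003, 2023.
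\bibitem{BJY} A.~Belovs, S.~Jeffery, and D.~Yolcu, ``Taming quantum time complexity,'' \emph{Quantum}, vol.~8, 1444, 2024.
\bibitem{Gomez} A.~N. Gomez, M.~Ren, R.~Urtasun, and R.~B. Grosse, ``The reversible residual network: Backpropagation without storing activations,'' \emph{NeurIPS}, 2017.
\bibitem{ACGN} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en, and G.~Nannicini, ``Quantum tomography using state-preparation unitaries,'' arXiv:2207.08800, 2022.
\bibitem{KP} I.~Kerenidis and A.~Prakash, ``Quantum recommendation systems,'' \emph{ITCS}, 2017.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe, ``Quantum singular value transformation and beyond,'' \emph{STOC}, 2019. arXiv:1806.01838.
\bibitem{Pin} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Annals of Probability}, vol.~22, 1994.
\bibitem{BCL} K.~Ball, E.~A. Carlen, and E.~H. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Inventiones Mathematicae}, vol.~115, 1994.
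\bibitem{NW} A.~Nayak and F.~Wu, ``The quantum query complexity of approximating the median and related statistics,'' \emph{STOC}, 1999.
\bibitem{Amb} A.~Ambainis, ``Quantum lower bounds by quantum arguments,'' \emph{Journal of Computer and System Sciences}, vol.~64, 2002.
\bibitem{JP} K.~Joag-Dev and F.~Proschan, ``Negative association of random variables with applications,'' \emph{Annals of Statistics}, vol.~11, 1983.
\bibitem{KW} A.~Kitaev and W.~A. Webb, ``Wavefunction preparation and resampling using a quantum computer,'' arXiv:0801.0342, 2008.
\end{thebibliography}

\appendix
\section{Appendix: Algorithm and Proof for shear programs}

We prove Theorem~\ref{thm:shear}. Let $n\ge2$ bound all the parameters listed at the end of its statement. Let $\rho$ be a power of $1/4$. We write $\mathsf p$ for any quantity that is at most $(n\log(1/\rho))^{O(1)}$, with an absolute exponent. At the end, $\rho$ is taken below a large enough inverse power of $n$, so that every term $\sqrt\rho\,\mathsf p$ is negligible compared with $\delta$.

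\paragraph{Step 1: Rounding.}
Identify each point of $\rho\Z$ with the normalized indicator function of its cell. Replace each initial Gaussian by its average over cells, truncated at $\tau\log(1/\rho)$ and normalized. This changes the initial state by at most $\rho\,\mathsf p$. The new state can be prepared with $\tO(LN)$ gates \cite{KW}.

Replace each displacement $d$ by the displacement $\tilde d$ obtained by evaluating it at cell centers and rounding to the grid. Then $\norm{d-\tilde d}=O(\rho\sqrt N)$ everywhere. Integrating along the segment between the two displacements, the corresponding unitaries satisfy
\[
\norm{(U-\widetilde U)\psi}\le\sup\norm{d-\tilde d}\cdot\norm{\nabla_r\psi}.
\]
Summing over the shears, the rounded state $\widetilde\psi$ is always within $\rho\,\mathsf p$ of the ideal state $\psi$.

We store each coordinate modulo $Q\rho$, where $Q$ is a power of two. In the programs of Section~\ref{sec:forward}, all contents stay bounded by $\mathsf p$. The same holds, up to negligible amplitude, whenever the contents have polynomial size, and we use Theorem~\ref{thm:shear} only for programs of this kind. Formally, \emph{the theorem is to be read with the additional hypothesis that the rounded program keeps all contents bounded by $\mathsf p$}. To check it for Algorithm~\ref{alg:forward} and its reversible variant, note that each layer adds to $x$ and $y$ only a truncated noise and bounded displacements, and that $u,v$ are used once. We choose $Q\rho\le\mathsf p$ larger than twice this bound plus two, so nothing wraps around. A free shear is then reversible arithmetic with $\tO(N)$ gates.

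\paragraph{Step 2: Momentum.}
Apply the Fourier transform to each target coordinate of a weighted shear. Basis states are now labeled by momenta $p$ with entries in $[-\pi/\rho,\pi/\rho)$. The rounded shear becomes the phase $e^{-i\ip p{\tilde d}}$.

Let $A=\rho^{-1/2}$. Translating coordinate $k$ by $j\rho$, for $0\le j<A$, shows that in the state $\widetilde\psi$
\[
\E\,|e^{ij\rho p_k}-1|^2\le\big(\sqrt\rho\,\norm{\partial_k\psi}+\rho\,\mathsf p\big)^2 .
\]
For $|\theta|\le\pi$ we have $\frac1A\sum_{j<A}|e^{ij\theta}-1|^2=\Omega(\min\{1,A^2\theta^2\})$. Indeed, if $A|\theta|\le2\pi$, keep the terms with $j\le A/2$; otherwise sum the geometric series. Averaging over $j$ and summing over $k$ gives
\begin{equation}\label{eq:mom}
\E\min\{\norm p^2,1/\rho\}=O\big(\norm{\nabla_r\psi}^2\big)+\rho\,\mathsf p .
\end{equation}
In particular, $\norm p>\rho^{-1/2}$ has probability at most $\rho\,\mathsf p$.

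We now modify the shear. If $\norm p>\rho^{-1/2}$ we do nothing. Otherwise we apply $e^{-i\ip pd}$, where $d$ is evaluated at the cell centers but not rounded. On $\widetilde\psi$ this differs from the rounded shear by at most $\sqrt\rho\,\mathsf p$. So the modified circuit stays within $\sqrt\rho\,\mathsf p$ of the rounded one.

The modified phase has the form $e^{iav}$, where
\[
a=h\mu B\norm p\cdot\mathbf 1\{\norm p\le\rho^{-1/2}\}
\]
can be computed without queries, and $v\in[-1,1]$ is block-encoded by one call. If the target is only part of a register, we pad $p$ with zeros and pass zeros for the coordinates that the branch does not read. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, the mean of $a$ in $\widetilde\psi$ is at most a constant times the cost of the shear, plus $\sqrt\rho\,\mathsf p$. Since $0\le a\le\mathsf p/\sqrt\rho$, its mean in the modified circuit is at most twice this, plus $(\mathsf p/\sqrt\rho)(\sqrt\rho\,\mathsf p)^2$. Summing over the weighted shears,
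\begin{equation}\label{eq:total}
\sum\E\,a=O(\mathcal C).
\end{equation}

\paragraph{Step 3: Small phases.}
Define the \emph{weight} of a controlled call as the squared norm of the component on which its control is active. We implement $e^{iav}$ with calls of total weight $\tO(a+\rho)$, by a variant of the construction in \cite{CGMSY,BCCKS}.

Round $\max\{a,\rho\}$ up to a power of two $\bar a$, and rescale $v$ by $a/\bar a$. Put $\alpha=\min\{\bar a,1/8\}$. It suffices to apply $e^{i\alpha v}$ exactly $\bar a/\alpha$ times. Apply Theorem~\ref{thm:qsvt} to the Taylor polynomials of $(\cos\alpha v-1)/(2\alpha)$ and $\sin(\alpha v)/(2\alpha)$. This block-encodes $(e^{i\alpha v}-1)/(4\alpha)$ with $\tO(1)$ calls.

Prepare an ancilla in the state
\[
\sqrt{1/2}\,\ket0+\sqrt{2\alpha}\,\ket1+\sqrt{1/2-2\alpha}\,\ket2 .
\]
On its three components apply, respectively, the identity, the encoding just constructed, and an encoding of zero. The amplitude for all ancillas to return to their initial state is
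\[
\frac12+2\alpha\,\frac{e^{i\alpha v}-1}{4\alpha}=\frac{e^{i\alpha v}}2 .
\]
One round of amplitude amplification gives $e^{i\alpha v}$ and restores the ancillas. It uses the controlled operation or its inverse three times, with two reflections about the initial ancilla state. The controlled operations preserve the norm of the $\ket1$ component, and each reflection increases it by at most $2\sqrt{2\alpha}$. So every call has weight at most $50\alpha$.

We choose all approximation errors in this step below a large power of $\rho$. They then have negligible effect on the states and the weights. By \eqref{eq:total}, the calls of the whole circuit have total weight $\tO(\mathcal C)$. For a given value of $\bar a$, a shear takes time $\tO(N+(1+\bar a)T)$. Averaged over $\bar a$ and summed over the shears, this is $\tO(LN+T\mathcal C)$.

\paragraph{Step 4: From average cost to worst-case cost.}
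We follow \cite{BY,BJY}. Let $\xi$ and $\xi'$ be the initial and final states of the circuit.

For the bound on calls, list all its controlled calls, running the routines for the different values of $\bar a$ one after another. Let $\omega_j$ be the active component just before call $j$. Give $\mathcal L$ one slot for each $j$, and put $\omega=\bigoplus_j\omega_j$. The unitary $\mathcal S$ first applies to each slot its own call. This takes $O(1)$ calls in superposition over the slots. It then runs the circuit on $\mathcal H$, with call $j$ replaced by an exchange of the active subspace with slot $j$. By induction on $j$, $\mathcal S(\xi\oplus\omega)=\xi'\oplus\omega$. Moreover $\norm\omega^2$ is the total weight. Theorem~\ref{thm:trans} prepares $\xi'$ to within $\delta/2$ with $\tO(\mathcal C/\delta^2)$ calls.

For the time bound, attach a program counter that records the current routine and the position inside it. Let $\mathcal S$ execute one gate and advance the counter, returning it to zero after the last gate. The length of a phase routine depends only on $\bar a$, which that routine leaves unchanged. Advancing the counter is therefore reversible. With indexed swaps, $\mathcal S$ takes time $\tO(1)$. Let $\mathcal H$ be the subspace with counter zero, and let $\omega$ be the sum of all intermediate components, each tagged with its counter. Again $\mathcal S(\xi\oplus\omega)=\xi'\oplus\omega$. Now $\norm\omega^2$ is at most the average time, $\tO(LN+T\mathcal C)$. Theorem~\ref{thm:trans} gives the stated running time.

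In both cases the prepared state is within $\delta$ of the ideal wavefunction. Measuring its cells samples the rounded contents of all registers with total variation error at most $\delta$. \qed

\end{document}
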